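# Backplay from the Winner: 'Einmal ist keinmal'

Claude

*Autonomous unpublished manuscript*

## Abstract

Backplay trains an agent by restarting it from the states of a demonstration. In a stochastic game the natural demonstrations are replays of wins, which record luck as well as skill. We determine the worst-case cost of that luck. We consider win-or-lose MDPs with horizon $H$, two actions and arbitrarily many states, and a known class of at most $2^H$ policies containing a demonstrator that wins with probability $p$. The learner receives state-only replays of wins. It plays $N$ episodes, each from the initial state or a replay state, and at most $k$ from any one replay. For $k\ge2$ and $N$ between a polynomial and $2^{cH}$, the minimax gap to the demonstrator is

$$\Theta\Big(\min\Big\{p,\ \frac{1-p}{k\min\{k,\log N\}}\Big\}\Big).$$

For $k=1$ and any fixed $p<1$, no learner with $2^{o(H)}$ episodes can guarantee a win probability bounded away from zero. The lower bounds hold for every algorithm in this model. The upper bound is attained by Backplay with a concave function of the win probability as its objective.

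## 1 Introduction

Demonstrations are one of the main tools for making reinforcement learning (RL) feasible under sparse rewards. Backplay (Resnick et al., 2018) asks very little of them. It discards the actions and uses the recorded states as starting points, from last to first. Its authors analyze navigation on a deterministic graph of diameter $M$. Under two simplifying assumptions they obtain sample complexity $O(M^2\alpha^{-m}/m)$, where $m$ is the curriculum step and $\alpha$ is the chance of moving toward the goal. For $m=1$ this is polynomial.

Their strongest experiments lie outside that analysis. Pommerman is stochastic, and the main demonstrations follow whichever of four copies of one agent happened to win. Such a replay is a sample of the demonstrator's play *conditioned on winning*. An agent restarted from it inherits the winner's past luck but must face fresh randomness. We ask how far the polynomial guarantee extends to this setting. The answer depends on $k$, the number of episodes started from each replay.

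Let $p=1-q$ be the demonstrator's win probability. We assume that the demonstrator belongs to a known finite class $\Pi$, and that resets go only to replay states or the initial state. We make three contributions, stated here for two actions and $|\Pi|\le2^H$.

1. **One episode per replay is not enough.** With $k=1$ and $q\le e^{-5}$, guaranteeing win probability $1/2$ takes $2^{\Theta(Hq^2\log(1/q))}$ episodes, up to a polynomial factor in $H$ (Theorems 3.4 and 4.4). For any fixed $p<1$, the best guarantee with $2^{o(H)}$ episodes tends to zero.

2. **Bounded reuse leaves a gap.** With $N\le2^{cH}$ episodes, every learner falls short of the demonstrator by $\Omega(\min\{p,\ q/(k\min\{k,\log N\})\})$ on some instance (Theorem 4.3).

3. **Changing Backplay's objective attains this bound** for every $k\ge2$, once $N$ exceeds a polynomial in $H$, $k$ and $1/q$ (Theorem 3.3). No assumption on the dynamics or the number of states is needed.

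More demonstrations therefore cannot replace repeated use of the same demonstration. The obstruction comes from selecting the winners: if losing replays are kept too, $k=1$ suffices.

## 2 Related Work

The closest positive result is Policy Search by Dynamic Programming (PSDP; Bagnell et al., 2003), which trains backward from the restart distributions of Kakade & Langford (2002). PSDP matches a policy in the class when restarts follow that policy's own state distribution. Otherwise its bound pays the total variation mismatch at every step. For winning replays this gives a loss of $O(qH)$, which is vacuous for fixed $q$ and long horizons. Our algorithm is PSDP with a different objective, and its loss does not grow with $H$. Salimans & Chen (2018) proposed backward resets concurrently with Backplay.

The closest lower bound is due to Krishnamurthy et al. (2025). They show that policy learning can need $2^{\Omega(H)}$ episodes from a restart distribution with good coverage. Li (2026) extends the impossibility to classes containing an optimal policy. These constructions choose the restart distribution freely and use each draw once. Ours must use the law of the demonstrator's wins, which is within total variation $q$ of its true behavior, and we cover every level of reuse. Krishnamurthy et al. also show that repeated resets help in Block MDPs under a coverage condition. Our upper bound needs neither hypothesis, but competes only with the demonstrator. We borrow the device of hiding states behind random labels from this literature (see also Sekhari et al., 2021).

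Paster et al. (2022) and Russo (2026) discuss how conditioning on success selects for luck. They study imitation of recorded actions, which our learner never sees.

The logarithm of the success probability is an old objective (Dayan & Hinton, 1997). Davis & Recht (2025) and Tajwar et al. (2026) study polynomial surrogates that finitely many rollouts can estimate. Mohri et al. (2026) obtain a $1/k^2$ bias for logarithmic rewards by polynomial approximation. Our bounds concern the final policy of an arbitrary learner. Moreover, approximation error alone could be paid $H$ times in our setting, so we construct a polynomial whose exponential is exactly concave.

Finally, we use moment matching as in Wu & Yang (2019). The crossover at $k\approx\log N$ parallels the one for populations of coins (Vinayak et al., 2019). The quantity $q\sqrt{\log(1/q)}$ comes from the maximal variation of bounded martingales (Mertens & Zamir, 1977).

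## 3 Backplay from the Winner

Consider a finite MDP with $A$ actions and layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_H=\{\text{win},\text{loss}\}$. Each step moves to the next layer. Let $V^\pi(s)$ be the probability that policy $\pi$ wins from $s$. The learner knows the layers but not the transitions.

**Assumption 1.** The learner knows a finite class $\Pi$ of possibly randomized Markov policies. It contains a demonstrator $\pi^\circ$, not necessarily optimal, with $V^{\pi^\circ}(s_0)=p=1-q\in(0,1)$.

**Assumption 2.** A *replay* is the state sequence of an episode of $\pi^\circ$, conditioned on a win. Replays are independent.

An **$(N,k)$-learner** receives $N$ replays and plays at most $N$ episodes. Each starts at $s_0$ or at a nonterminal state of a replay. One replay supplies at most $k$ starts, possibly at different states, and starts at $s_0$ are exempt from this limit. The learner observes all states, may be randomized and fully adaptive, and may output any policy $\hat\pi$. We write $\hat V=V^{\hat\pi}$.

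For given $p$ and $H$, define the minimax gap

$$\Delta_k(N)=\inf_{\text{learners}}\ \sup_{\text{instances}}\ \big(p-\mathbb E\hat V(s_0)\big),$$

where the instances have $A=2$ and $|\Pi|\le2^H$. We write $\tilde{\mathbb E}$ for expectation over a fresh replay. Logarithms are natural, and $c,C$ denote positive universal constants.

### 3.1 Quantitative Analysis

Call $g:[0,1]\to\mathbb R$ **$(k,B)$-estimable** if some $\Gamma:\{0,1\}^k\to[-B,B]$ satisfies $g(x)=\mathbb E\,\Gamma(b_1,\dots,b_k)$ for independent coins $b_i$ of bias $x$. Such a $g$ is a polynomial of degree at most $k$. We extend $\Gamma$ multilinearly to $[0,1]^k$, where it remains bounded by $B$.

Given a $(k,B)$-estimable $\phi$, the algorithm **$\phi$-Backplay** does the following for $h=H-1,\dots,0$.

1. Take $n$ unused replays. From the layer-$h$ state $s$ of each, play $k$ episodes with independent uniform first actions $a_1,\dots,a_k$, following $\hat\pi$ afterward. Let $R_1,\dots,R_k$ be the win indicators.
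2. Score each $\pi\in\Pi$ by the average, over these replays, of $\Gamma\big(\pi(a_1|s)R_1,\dots,\pi(a_k|s)R_k\big)$.
3. Let $\hat\pi$ agree on layer $h$ with a policy of highest score.

**Theorem 3.1.** *Let $\phi$ be $(k,B)$-estimable with $e^\phi$ concave on $[0,1/A]$. Let $0<\varepsilon<1$ and $n=\lceil8B^2H^2\varepsilon^{-2}\log(2H|\Pi|/\varepsilon)\rceil$. Under Assumptions 1 and 2, $\phi$-Backplay uses $Hnk$ episodes, and with probability at least $1-\varepsilon$,*

$$\phi\big(\hat V(s_0)/A\big)\ \ge\ \phi(1/A)+\log p-\varepsilon .$$

*Proof.* Let $Q(s,\pi)$ be the win probability of one step of $\pi$ followed by $\hat\pi$, and put $\psi(v)=e^{\phi(v/A)}$. Given $s$ and the later layers of $\hat\pi$, the variables $\pi(a_i|s)R_i$ are independent with mean $Q(s,\pi)/A$. The score of $\pi$ therefore has mean $\tilde{\mathbb E}\log\psi(Q(s_h,\pi))$.

By Hoeffding's inequality and a union bound, with probability at least $1-\varepsilon$ all scores are within $\varepsilon/(2H)$ of their means. In that case, for every $h$,

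$$\tilde{\mathbb E}\log\psi(\hat V(s_h))\ \ge\ \tilde{\mathbb E}\log\psi(Q(s_h,\pi^\circ))-\varepsilon/H. \tag{1}$$

Let $X=V^{\pi^\circ}$, and let $P$ be the state transition kernel under $\pi^\circ$. By Bayes' rule, a replay is a Markov chain on $\{X>0\}$ with kernel $\tilde P(s'|s)=P(s'|s)X(s')/X(s)$. Since $\psi$ is concave and positive,

$$\frac{\psi(Q(s,\pi^\circ))}{X(s)}\ \ge\ \sum_{s'}\frac{P(s'|s)}{X(s)}\,\psi(\hat V(s'))\ \ge\sum_{s':X(s')>0}\tilde P(s'|s)\,\frac{\psi(\hat V(s'))}{X(s')} .$$

Take logarithms, apply Jensen's inequality, and combine with (1). The numbers $U_h=\tilde{\mathbb E}\log[\psi(\hat V(s_h))/X(s_h)]$ then satisfy $U_h\ge U_{h+1}-\varepsilon/H$. Finally, $U_H=\phi(1/A)$ and $U_0=\phi(\hat V(s_0)/A)-\log p$. ∎

If we could take $\phi=\log$, we would get $\hat V(s_0)\ge pe^{-\varepsilon}$. The following substitute is constructed in Appendix A.2.

**Lemma 3.2.** *For integers $\ell\ge3$ and $1\le d\le\ell$, there is a $(12\ell+1,\ 2^{10}\ell\,2^{12d})$-estimable $\phi$ such that, on $[0,1]$, the function $e^\phi$ is concave and $\phi'(x)\ge\big(x+\tfrac{10}{\ell d}\big)^{-1}$.*

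**Theorem 3.3.** *Suppose Assumptions 1 and 2 hold, and let $0<\varepsilon<1$.*

*(a) For $k\ge2$, some learner achieves $p-\mathbb E\hat V(s_0)\le4\log(1/p)+5\varepsilon$ with $\mathrm{poly}(H,A,\log|\Pi|,1/\varepsilon)$ episodes.*

*(b) For integers $\ell\ge3$, $1\le d\le\ell$ and $k\ge13\ell$, some learner achieves*

$$p-\mathbb E\hat V(s_0)\le\frac{10Aq}{\ell d}+6A\varepsilon$$

*with $2^{24d}\,\mathrm{poly}(H,\ell,\log|\Pi|,1/\varepsilon)$ episodes.*

*(c) For $k\ge2$ and $N\ge(Hk/q)^C$,*

$$\Delta_k(N)\le C\min\Big\{p,\ \frac{q}{k\min\{k,\log N\}}\Big\}.$$

*Proof.* (a) Take $\phi(x)=-(2-Ax)^2/8$, which is $(2,A^2)$-estimable. On $[0,1/A]$ we have $\phi''+\phi'^2\le0$, so $e^\phi$ is concave there. Theorem 3.1 gives $(2-\hat V(s_0))^2\le1+8\log(1/p)+8\varepsilon$. Hence $1-\hat V(s_0)\le4\log(1/p)+4\varepsilon$. The failure event costs at most another $\varepsilon$.

(b) Take $\phi$ from Lemma 3.2 and put $\nu=10A/(\ell d)\le4A$. Integrating the bound on $\phi'$ and applying Theorem 3.1 gives

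$$\log\frac{1+\nu}{\hat V(s_0)+\nu}\le\log\frac1p+\varepsilon .$$

Thus $p-\hat V(s_0)\le q\nu+(1+\nu)\varepsilon$. Again add $\varepsilon$ for the failure event.

(c) The gap never exceeds $p$. For $k<39$ it suffices to show that it is $O(q)$. If $p<1/2$ this follows from $p\le q$, and otherwise from (a) with $\varepsilon=q$.

For $k\ge39$, apply (b) with $\ell=\lfloor k/13\rfloor$, $d=\min\{\ell,\lfloor(\log_2N)/48\rfloor\}$ and $\varepsilon=q/k^2$. For large $C$ we have $d\ge1$, and each of the two factors in the episode count is at most $\sqrt N$. ∎

When $k=1$, only linear functions are estimable. Luck can still be controlled by moving the starting point backward in long steps.

**Theorem 3.4.** *Suppose Assumptions 1 and 2 hold with $A=2$, $|\Pi|\le2^H$ and $q\le e^{-5}$. Some $(N,1)$-learner with $N\le CH^4\,2^{36Hq^2\log(1/q)}$ achieves $\mathbb E\hat V(s_0)\ge1/2$.*

*Proof.* Put $n_0=\lfloor1/(9q^2\log(1/q))\rfloor\ge1$ and $m=\lceil H/n_0\rceil\le1+18Hq^2\log(1/q)$. Cut the horizon at $0=h_0<\dots<h_n=H$ into $n\le n_0$ blocks of length at most $m$.

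Train the blocks from last to first. Start each episode at the block's first layer in an unused replay, act uniformly within the block, and then follow $\hat\pi$. Importance weights are at most $2^m$. So $O(4^mH^3)$ episodes per block estimate the mean return of using each $\pi\in\Pi$ on that block to within $1/(16H)$, with total failure probability at most $1/8$. Choose a policy with the best estimate.

On the good event, compare each choice with $\pi^\circ$ and sum over blocks. This gives

$$1-\hat V(s_0)\le\tilde{\mathbb E}Y+\tfrac18,\qquad Y=\sum_{j<n}\Big(\hat V(s_{h_{j+1}})-\mathbb E_{\pi^\circ}\big[\hat V(s_{h_{j+1}})\mid s_{h_j}\big]\Big).$$

Fix $\hat\pi$. Under the unconditioned law of $\pi^\circ$, $Y$ is a sum of $n$ martingale differences, each confined to an interval of length one. By Jensen's inequality and Hoeffding's lemma, for $t>0$,

$$q\,e^{t\,\mathbb E[-Y\mid\text{loss}]}\le\mathbb Ee^{-tY}\le e^{nt^2/8}.$$

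Optimizing $t$ gives $\mathbb E[-Y\mid\text{loss}]\le\sqrt{n\log(1/q)/2}$. Since $\mathbb EY=0$,

$$\tilde{\mathbb E}Y=\frac qp\,\mathbb E[-Y\mid\text{loss}]\le\frac1{p\sqrt{18}}\le\frac14 .$$

Hence $\mathbb E\hat V(s_0)\ge\frac78\cdot\frac58>\frac12$. ∎

### 3.2 Qualitative Analysis

The variable $Y$ measures the luck in a replay, as valued by the learner's own policy. For unfiltered replays it has mean zero, and the last proof with $m=1$ becomes the PSDP argument. For winning replays its mean can grow with the number of curriculum stages.

A concave objective prevents this growth. Luck can only inflate the value of a step whose outcomes differ in value. At exactly those steps, concavity gives a compensating gain when the outcomes are averaged. Estimating a nonlinear objective, however, takes several episodes from one replay. Table 1 summarizes the consequences.

| Replays | Episodes per replay | Worst-case gap to the demonstrator |
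|---|---|---|
| Wins and losses | $k=1$ | Tends to $0$ (PSDP) |
| Wins only | $k=1$ | Tends to $p$ |
| Wins only | $2\le k\le\log N$ | $\Theta(\min\{p,\ q/k^2\})$ |
| Wins only | $k\ge\log N$ | $\Theta(\min\{p,\ q/(k\log N)\})$ |

*Table 1: Two actions, $|\Pi|\le2^H$, fixed $p$, and $(Hk/q)^C\le N\le2^{o(H)}$ as $H\to\infty$.*

## 4 Hard Environments

We now construct two environments, one for each of the following questions.

- Can any learner improve on the gap in Theorem 3.3(c)?
- Can any learner with $k=1$ avoid the exponential cost in Theorem 3.4?

### 4.1 Construction Details

Each environment is a family of two-action games $G_K$ on common layers, indexed by a key $K\in\{0,1\}^H$. The demonstrator plays $K_h$ at step $h$, and $\Pi$ consists of all $2^H$ fixed action sequences. A game is *settled* when it enters a chain of states that ignores all actions and delivers a fixed outcome at layer $H$.

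A *blind* $(N,k)$-learner sees no states. For each episode it names a start, either $s_0$ or a replay and a layer, together with an action sequence. It is told only the outcome. It finally outputs an action sequence.

**Lemma 4.1.** *Suppose every blind $(N,k)$-learner has expected win probability at most $v$ on $G_K$ for uniform $K$. Then for every $\eta>0$ and every $(N,k)$-learner, some two-action instance with the same $H$ and $p$, and with $|\Pi|=2^H$, has $\mathbb E\hat V(s_0)\le v+\eta$.*

*Proof.* Replace each state in layers $1,\dots,H-1$ by $D$ copies, and let every transition choose a uniform copy index. Relabel each of these layers by an independent uniform permutation. Append one test episode of $\hat\pi$ from $s_0$.

The replays and episodes draw at most $2N+1$ indices per layer. These can be drawn in advance, independently of everything else. They are distinct within each layer except with probability $H(2N+1)^2/D$, which is at most $\eta$ for large $D$.

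Given distinct indices, each new label is uniform among the unused labels of its layer, whatever the underlying states are. A blind learner can generate such labels itself, simulate the given learner on them, and output the actions of the test episode. So the test is won with probability at most $v+\eta$. Fix a key and permutations for which this probability is at most its average. ∎

### 4.2 Trap

In this environment, typical replays suggest that following the key avoids a trap. A minority of replays, with larger prizes, suggest the opposite. We balance the two so that $k$ episodes detect almost nothing. The weights come from the next lemma, proved in Appendix A.3.

**Lemma 4.2.** *Let $1\le d\le k$. Put $y_j=j^2/(16kd)$ for $1\le j\le d$, and $y_0=y_1/16$. There are nonzero reals $c_0=-1,c_1,\dots,c_d$ with $\sum_{j\ge1}|c_j|\le1/4$ such that every $(k,1)$-estimable $g$ with $g(0)=0$ satisfies*

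$$\Big|\sum_{j=0}^dc_jg(y_j)\Big|\le e^{-d}.$$

*If $d=k$, the sum is zero.*

**Theorem 4.3.** *Let $0<p<1$, $k\ge1$, $N\ge1$ and $N+1\le\frac18e^{(H-1)/8}$. With $d=\min\{k,\lceil\log(8N)\rceil\}$,*

$$\Delta_k(N)\ \ge\ \min\Big\{\frac p{40},\ \frac q{2^{15}kd}\Big\}.$$

*In particular, Theorem 3.3(c) is tight up to a constant factor for $k\ge2$ and $(Hk/q)^C\le N\le2^{H/C}$.*

*Proof.* Put $L=H-1$. For an action sequence, let $t$ be the fraction of steps $1,\dots,L$ at which it disagrees with $K$.

**The arena.** Call a type $j\in\{0,\dots,d\}$ *safe* if $c_j<0$ and *exposed* otherwise. Put $u_j=1$ for safe types and $u_j=1/2$ for exposed types. On entry to the arena, chance draws type $j$ with probability $|c_j|/(Zu_jy_j)$. The normalizer satisfies

$$Z\le\frac1{y_0}+\frac1{2y_1}\le\frac2{y_0}.$$

Chance also draws a uniform step $i\in\{1,\dots,L\}$. The trap action is $b=K_i$ for an exposed type and $b=1-K_i$ for a safe type. The state stores $(j,i,b)$. Playing $b$ at step $i$ settles the game as a loss with probability $1/2$. An agent that survives wins with probability $y_j$, which we call the prize.

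A safe type contributes $|c_j|(1-t/2)/Z$ to a sequence's win probability, and an exposed type contributes $|c_j|(1+t)/Z$. The total is $p_0-\sigma t$, where

$$p_0=\frac1Z\sum_j|c_j|\le\frac5{4Z},\qquad \sigma=\frac1Z\Big(\frac12\sum_{\text{safe}}|c_j|-\sum_{\text{exposed}}|c_j|\Big)\ge\frac1{4Z}.$$

Thus $\sigma\ge y_0/8$ and $p_0/5\le\sigma\le p_0\le1$.

**The full game.** A second branch, the *decoy*, counts disagreements with $K$ and wins with probability $\sigma\max\{t-\frac14,0\}$. Let $\beta=\min\{q/2,\ p/p_0\}$. Step $0$ enters the arena and the decoy with probability $\beta$ each. It settles the game as a win with probability $p-\beta p_0$, and otherwise as a loss.

From $s_0$, a sequence therefore wins with probability $p-\beta\sigma\min\{t,\frac14\}$. The demonstrator wins with probability $p$. Every sequence with $t\ge1/4$ wins with probability exactly $p-\delta$, where

$$\delta=\frac{\beta\sigma}4\ \ge\ \min\Big\{\frac p{20},\ \frac q{2^{14}kd}\Big\}.$$

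**The replays.** The demonstrator never wins in the decoy. So a replay is either a settled win or a surviving run of the arena, in proportions that do not depend on $K$. In the second case, Bayes' rule shows that $j$ has probability proportional to $|c_j|$ and that $i$ is uniform and independent of $j$.

Define a *null replay* in the same way, except that its states carry an independent fair bit $b$. Neither its law nor the dynamics from its states depend on $K$.

Fix $K$, a blind learner, and an event $E$ determined by $K$ and the learner's transcript. Replace the replays by null replays one at a time. One replacement matters only if that replay is in the arena. Let $P_{\rm exp}(y)$ and $P_{\rm safe}(y)$ be the probabilities of $E$ when it has prize $y$ and trap action $K_i$ or $1-K_i$, respectively.

The prize enters the experiment only through at most $k$ coins of bias $y$, one for each episode started from this replay. Conditioning on those coins shows that $g=P_{\rm exp}-P_{\rm safe}$ is $(k,1)$-estimable. This holds however the learner chooses or interleaves its starts. When $y=0$, all those episodes are lost wherever the trap is, so $g(0)=0$.

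The replacement changes the probability of $E$ by

$$\frac{\big|\sum_jc_jg(y_j)\big|}{2\sum_j|c_j|}\le\frac1{8N},$$

by Lemma 4.2 and the choice of $d$. All $N$ replacements together change it by at most $1/8$.

**Finding the key.** Let $K$ be uniform. Let $E$ be the event that the output, or some sequence played from $s_0$, has $t<1/4$. With null replays, answer every episode from $s_0$ by a fresh coin of bias $p-\delta$. This changes nothing until $E$ occurs, so it preserves the probability of $E$.

The transcript is now independent of $K$. Hoeffding's inequality gives $\Pr(E)\le(N+1)e^{-L/8}\le1/8$. With true replays, therefore, $\Pr(E)\le1/4$, and the blind learner's expected win probability is at most $p-3\delta/4$. Apply Lemma 4.1 with $\eta=\delta/4$. ∎

### 4.3 Locks

The second environment spreads a small amount of luck over many coin tosses and places a combination lock after each. Averaged over replays, failing the current lock is exactly as good as opening it and failing the next one.

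**Theorem 4.4.** *Let $0<p<1$, $\bar q=\min\{q,e^{-5}\}$ and $N\ge2$. Then*

$$\Delta_1(N)\ \ge\ p-C\exp\left(-c\sqrt{\frac{H\bar q^{\,2}\log(1/\bar q)}{\log N}}\right)-\frac2N .$$

*Proof.* Put $r=\lfloor\frac15\log(1/\bar q)\rfloor\ge1$ and $L=\lceil2\log_2N\rceil$. Let $n$ be the largest positive multiple of $2r$ with $n(L+1)+2\le H$. If there is none, the expression under the square root is $O(1)$ and the claim is trivial for large $C$. Otherwise $n\ge H/(4(L+1))$.

**The luck.** Let $\xi_1,\dots,\xi_n$ be independent fair signs, and let $\rho=\Pr(\sum_j\xi_j\le-\frac12\sqrt{rn})$. By the Paley–Zygmund inequality and symmetry, a sum of $n/r$ signs is at most $-\frac12\sqrt{n/r}$ with probability at least $3/32$. Splitting the signs into $r$ groups gives $\rho\ge(3/32)^r\ge\sqrt{\bar q}$.

Let $\zeta$ be an independent coin of bias $\bar q/(2\rho)\le\sqrt{\bar q}/2$. Define the events

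$$T=\Big\{\zeta=1,\ \sum_j\xi_j\le-\tfrac12\sqrt{rn}\Big\},\qquad F_j=\{\zeta=1,\ \xi_j=-1\}.$$

Then $\Pr(T)=\bar q/2$. Put

$$\theta=\Pr(F_j\mid T^c),\qquad\theta'=\tfrac12\Pr(\zeta=1\mid T^c)\le\sqrt{\bar q}/4 .$$

By symmetry $\theta$ does not depend on $j$, and $\theta>0$ because $n\ge2$. Since $\mathbb E[\zeta\xi_j]=0$, symmetry also gives

$$\gamma:=\theta'-\theta=\frac{\mathbb E[-\xi_j\mathbf 1_T]}{2\Pr(T^c)}\ \ge\ \frac{\bar q}8\sqrt{\frac rn}. \tag{2}$$

**The penalties.** A *penalty of level $w\in[0,1]$* at stage $j$ settles the game. The result is a loss with probability $\min\{1,w/\theta\}$ on $F_j$, and with probability $\max\{w-\theta,0\}/(1-\theta)$ off $F_j$.

If $F_j$ has probability $\theta$, the overall loss probability is $w$. If $F_j$ has probability $\theta'$, it is

$$\Lambda(w)=\begin{cases}w\,\theta'/\theta,&w\le\theta,\\[2pt] 1-(1-w)\dfrac{1-\theta'}{1-\theta},&w\ge\theta.\end{cases}$$

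Set $w_n=\bar q/2$ and $w_j=\Lambda(w_{j+1})$ for $j=n-1,\dots,0$.

**The game.** Step $0$ settles the game as a loss with probability $1-p/(1-\bar q/2)^2\ge0$, and otherwise draws $\zeta$. Then come $n$ stages. Stage $j$ consists of one step that draws $\xi_j$, followed by a lock of $L$ steps. The first disagreement with $K$ in lock $j$ triggers a penalty of level $w_j$. The state stores $\zeta$ and the signs drawn so far.

An agent that opens every lock idles until the last step. It loses on $T$, and loses with probability $\bar q/2$ off $T$. The demonstrator therefore wins with probability $p$. In a replay, $(\zeta,\xi)$ has its original law conditioned on $T^c$.

**Episodes from a replay.** Consider a blind episode from an unused replay, starting when exactly $j$ signs have been drawn. Call its action sequence a *hit* if $j<n$ and the sequence agrees with $K$ on all of lock $j+1$. If it is not a hit, there are three cases.

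- It errs in the remainder of lock $j$. Then $F_j$ has probability $\theta$, and the loss probability is $w_j$.
- It first errs in lock $j+1$. Then $\xi_{j+1}$ is drawn afresh, so $F_{j+1}$ has probability $\theta'$. The loss probability is $\Lambda(w_{j+1})=w_j$.
- We have $j=n$ and it makes no error. The loss probability is $\bar q/2=w_n$.

In each case the outcome has a law that depends only on $j$.

**Episodes from $s_0$.** Here a hit means opening lock $1$. All other sequences win with one common probability $v_0$. We claim that $v_0\le15e^{-\gamma n}$.

This is trivial if $n\le\lceil1/\gamma\rceil$, so assume otherwise. Note that $\Lambda(w)\ge w$. While $w\le\theta$, applying $\Lambda$ multiplies $w$ by

$$\theta'/\theta\ge e^{\gamma/\theta'}\ge e^{4\gamma/\sqrt{\bar q}}.$$

Since $(\bar q/2)e^{4/\sqrt{\bar q}}>1$, the level reaches $\theta$ within $\lceil1/\gamma\rceil$ applications. Each further application multiplies $1-w$ by at most $1-\gamma$. Hence $w_1\ge\theta$ and $1-w_1\le e^{2-\gamma n}$. It follows that $v_0\le(1-w_1)/(1-\theta)\le15e^{-\gamma n}$.

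**Finding the key.** Answer every episode by a fresh coin, with loss probability $w_j$ or $1-v_0$ according to its start. Each replay is used at most once, so this experiment agrees in law with the true one until the first hit. Its transcript is independent of the uniform key. A hit therefore occurs among the $N$ episodes and the output with probability at most $(N+1)2^{-L}\le3/(2N)$.

By (2), every blind learner has expected win probability at most $15e^{-\bar q\sqrt{rn}/8}+3/(2N)$. Apply Lemma 4.1 with $\eta=1/(2N)$, and use $r\ge\frac1{10}\log(1/\bar q)$ and $n\ge H/(4(L+1))$. ∎

Since $\Delta_1(N)$ is nonincreasing in $N$, the theorem shows that $\Delta_1(N)\to p$ whenever $p$ is fixed and $N=2^{o(H)}$. For $q\le e^{-5}$, applying it with $\max\{N,8\}$ shows that guaranteeing win probability $1/2$ requires $N\ge\frac18\,2^{cHq^2\log(1/q)}$. This matches Theorem 3.4 up to a constant in the exponent and a polynomial factor.

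## 5 Conclusion

We have determined, up to constants, how well a learner can do in the worst case from state-only replays of wins, given two actions, a class of at most $2^H$ policies containing the demonstrator, and a budget in the stated range. Backplay's polynomial guarantee extends to arbitrary stochastic dynamics if replays are reused and the objective is changed. With $k\ge2$ episodes per replay, a gap of order $\min\{p,q/k^2\}$ survives every subexponential budget. With $k=1$, the whole win probability can be lost.

These results do not conflict with the Pommerman experiments, which reuse a small set of replays many times. Our hard instances have large state spaces and demonstrators that need not be optimal. It remains open how the rates change when the demonstrator is optimal, or when the learner may also reset to states from its own episodes. Our upper bounds count episodes rather than computation and select one policy per layer. Obtaining them with a single network trained by gradient steps is a further open problem.

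## A Appendix

### A.1 Estimable Functions

Let $g$ be $(n,B)$-estimable through $\Gamma$. We use five rules.

1. Extra coins can be ignored, and bounds for linear combinations follow the triangle inequality.
2. The product of $g$ with an $(n',B')$-estimable function is $(n+n',BB')$-estimable, using disjoint coins.
3. The derivative $g'$ is $(n,2nB)$-estimable, because $g'(x)=\sum_i\mathbb E[\Gamma|_{b_i=1}-\Gamma|_{b_i=0}]$.
4. For $\lambda\in[0,1]$, both $g(\lambda+(1-\lambda)x)$ and $\int_0^1g(tx)\,dt$ are $(n,B)$-estimable. For the first, set each coin to one with probability $\lambda$. For the second, draw $t$ uniformly and set each coin to zero with probability $1-t$. Then average $\Gamma$ over the added randomness.
5. The function $x^i(1-x)^\ell$ is $\big(i+\ell,\ 1/\binom{i+\ell}i\big)$-estimable, using the event that exactly $i$ coins equal one.

### A.2 Objective: Proof of Lemma 3.2

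The shifted Jacobi polynomials

$$P_j(z)=\sum_{i=0}^j(-1)^i\binom ji\binom{2\ell+j+i}i z^i$$

satisfy $\int_0^1P_iP_j(1-z)^{2\ell}\,dz=\mathbf 1[i=j]/(2j+2\ell+1)$ (Szegő, 1975, Chapter IV). Put

$$\kappa=\frac1{(d+1)(d+2\ell+1)},\qquad J(z)=\kappa(1-z)^\ell\sum_{j=0}^d(2j+2\ell+1)P_j(z).$$

The weights $\kappa(2j+2\ell+1)$ sum to one. Thus $J(0)=1$ and $\int_0^1J^2=\kappa$. Also $\kappa\le\min\{\frac1{16},\frac1{2\ell d}\}$. Define the polynomials

$$r(z)=\int_0^1J(tz)^2dt,\qquad f(z)=\frac{1-r(z)}z=-\int_0^1r'(tz)\,dt,$$

$$F=f+4\kappa^2f^3,\qquad\Phi(z)=z\int_0^1F(tz)\,dt .$$

Then $\Phi'=F$. We take $\phi(x)=\Phi(8\kappa+(1-8\kappa)x)$.

**Estimability.** For $j\le\ell$ we have $\binom{2\ell+j+i}i\big/\binom{\ell+i}i\le3^i$. Rules 1 and 5 show that $(1-z)^\ell P_j$ is $(2\ell,4^j)$-estimable, so $J$ is $(2\ell,4^d)$-estimable.

By Rules 2–4, $r$ is $(4\ell,16^d)$-estimable and $f$ is $(4\ell,8\ell\,16^d)$-estimable. Since $4\kappa^2\le\ell^{-2}$, $F$ is $(12\ell,\ 2^{10}\ell\,2^{12d})$-estimable. Passing to $\Phi$ and $\phi$ costs one more coin.

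**Concavity.** Let $8\kappa\le z\le1$. Then $0\le r\le\kappa/z\le1/8$, so $\frac7{8z}\le f\le\frac1z$. From $(zr)'=J^2$ we get

$$f'+f^2=\frac{r^2-J^2}{z^2}\le\frac{\kappa^2}{z^4}\le2\kappa^2f^4 .$$

Put $a=\kappa^2f^2\le1/64$. Then $f'\le-(1-2a)f^2$, $F=(1+4a)f$ and $F'=(1+12a)f'$. Therefore

$$F'+F^2\le\big[(1+4a)^2-(1+12a)(1-2a)\big]f^2=(40a^2-2a)f^2\le0 .$$

So $e^\Phi$ is concave on $[8\kappa,1]$, and $e^\phi$ is concave on $[0,1]$.

**Slope.** For $8\kappa\le z\le1$,

$$F(z)\ge f(z)\ge\frac{z-\kappa}{z^2}\ge\frac1{z+2\kappa}.$$

Using $8\kappa\le1/2$, we conclude that

$$\phi'(x)\ge\frac{1-8\kappa}{10\kappa+(1-8\kappa)x}\ge\frac1{x+20\kappa}\ge\frac1{x+10/(\ell d)} .\qquad∎$$

### A.3 Trap: Proof of Lemma 4.2

Interpolate $g$ at the nodes $0,y_1,\dots,y_d$ and evaluate the interpolant at $y_0$. Since $g(0)=0$, the result is $\sum_{j\ge1}c_jg(y_j)$, with the nonzero Lagrange weights

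$$c_j=\frac{y_0}{y_j}\prod_{\substack{1\le i\le d\\ i\ne j}}\frac{y_0-y_i}{y_j-y_i}.$$

These satisfy

$$|c_j|\le\frac1{16j^2}\prod_{\substack{1\le i\le d\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac1{16j^2}\cdot\frac{2(d!)^2}{(d-j)!\,(d+j)!}\le\frac1{8j^2}.$$

Hence $\sum_{j\ge1}|c_j|\le\pi^2/48<1/4$.

If $d=k$, the interpolation is exact. In general, Rule 3 gives $|g^{(d+1)}|\le(2k)^{d+1}$ on $[0,1]$. The nodes and $y_0$ all lie in $[0,d/(16k)]$. The Lagrange remainder is therefore at most

$$\frac{(2k)^{d+1}}{(d+1)!}\Big(\frac d{16k}\Big)^{d+1}\le\Big(\frac e8\Big)^{d+1}\le e^{-d}.\qquad∎$$
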